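# A Short Proof of the Product Formula for Model Minimization in Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Guo and Leong (2010) showed that structural block splitting in a Factored Markov Decision Process (FMDP) ends at the product of the reward partition and the transition partitions of the relevant fluents. We derive this theorem in two short steps from one identity: a product of partitions mentions exactly the fluents that its factors mention. The proof covers every order of splitting and uses neither probabilities nor earlier results on minimization. As in the original, fluents are Boolean and have conditionally independent transitions, and structural splitting disregards numerical coincidences. We also give a direct proof of the companion theorem, which factors the coarsest numerically stable partition over the actions.

## 1 Introduction

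An FMDP describes its states by fluents, so a small description can define a very large state space. Model minimization shrinks this space by grouping states that no reward or transition tells apart. Dean and Givan (1997) and Givan, Dean and Greig (2003) find such groupings by splitting blocks of states until no further split is called for.

A related line of work discards whole fluents. Boutilier and Dearden (1994) trace relevance backwards from the reward, and Zhang et al. (2020) prove that keeping the causal ancestors of the reward gives a valid abstraction. Guo and Leong (2010) connected relevance with splitting. Their main result (their Theorem 1) identifies the output of structural splitting with an explicit product over the relevant fluents. Their Theorem 3 gives a less explicit product when numerical coincidences are taken into account. We know of no other proofs of these two results.

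Their proof of the main result has two halves. The first appeals to the earlier theorem that splitting yields the unique coarsest stable partition. The second is an argument by contradiction, which follows a path of influences to the reward and constructs a new pair of witness states at each link.

In this paper we keep track of the set of fluents that the current partition mentions. This set never leaves the relevant fluents. When splitting stops, it is closed under influence, so it contains all of them. These two remarks prove the theorem, and the uniqueness theorem, the path and its witnesses are no longer needed. Section 4 gives this proof and a proof of the companion theorem. Section 5, on which neither proof depends, compares structural and numerical stability.

## 2 Preliminaries

Let $X$ be a finite set of Boolean fluents, and let $Q\subseteq\{0,1\}^X$ be the set of states, that is, of admissible assignments. For an assignment $s$, let $s^x$ be $s$ with the value of $x$ flipped.

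**Definition** A *partition* $p$ divides $Q$ into nonempty *blocks*. We write $bl(s,p)$ for the block containing $s$, and put $bl(s,p)=\mathit{false}$ for assignments outside $Q$. The *product* $p*q$ consists of the nonempty intersections of a block of $p$ with a block of $q$. We write $p\le q$, and say that $q$ *refines* $p$, if every block of $q$ lies in a block of $p$. Equivalently, $q=p*q$.

A partition refines a product exactly when it refines every factor.

**Definition** A block $b$ *mentions* $x$ if there is an assignment $s\in b$ with $s^x\notin b$. Let $V(b)$ be the set of fluents that $b$ mentions, and let $V(p)=\bigcup_{b\in p}V(b)$. Thus

$$x\in V(p)\iff bl(s,p)\ne bl(s^x,p)\text{ for some assignment }s.$$

Guo and Leong write each block as a minimal sum-of-products formula, and $V(b)$ is precisely the set of fluents occurring in that formula. Indeed, a fluent in $V(b)$ must occur, and any other could be replaced by a constant, shortening the formula. Equality of blocks is logical equivalence of their formulas.

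**Definition** An FMDP $M$ on $Q$ has a finite set $A$ of actions and the following data.

1. A partition $P_R$, with a reward attached to each block. Merging the blocks of equal reward gives the partition $[P_R]$.
2. For each $a\in A$ and $x\in X$, a partition $P_{a,x}$, with a probability attached to each block. This is the probability that $x$ is true after $a$ is taken in a state of that block.

The next values of the fluents are independent given the state and the action. We write $T_a(s,b)$ for the probability that action $a$ leads from $s$ into $b$. The attached rewards and probabilities are the *parameters* of $M$.

## 3 The Minimization Problem and the Splitting Algorithms

**Definition** A block $b_1$ is *stable* with respect to a block $b_2$ if the reward and all the functions $T_a(\cdot,b_2)$ are constant on $b_1$. A partition is stable if this holds for every ordered pair of its blocks.

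Model minimization asks for the coarsest stable partition. The structural version of the problem ignores the parameters and uses the following test.

**Definition** A block $b_1$ is *structurally stable* with respect to $b_2$ if, for every $a\in A$ and $x\in V(b_2)$, it lies within one block of $P_{a,x}$.

This is the test that Guo and Leong apply in proving their Lemma 2, where a block counts as unstable because it can be split further. They use the word "stable" for both notions, and Section 5 explains why the two must be distinguished.

**Algorithm 1 (structural splitting).** Start from $P_R$. While some block $b_1$ is not structurally stable with respect to some block $b_2$, cut $b_1$ along all the partitions $P_{a,x}$ with $a\in A$ and $x\in V(b_2)$.

**Algorithm 2 (numerical splitting).** Start from $[P_R]$. While some block $b_1$ is not stable with respect to some block $b_2$, divide $b_1$ according to the value of $(T_a(s,b_2))_{a\in A}$.

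Every step increases the number of blocks, so both algorithms halt. We denote their outputs by $P_S$ and $P_C$, without assuming that these are independent of the order of the steps.

Guo and Leong implement a step of Algorithm 2 by cutting and then merging. We use only that the step refines $b_1$, and that it separates two states only if they differ in some $T_a(\cdot,b_2)$. Our argument therefore applies to every halting run of their implementation as well.

## 4 Product Formulas for the Minimum Models

**Definition** A set $Y\subseteq X$ is *closed* if $V(P_R)\subseteq Y$ and $V(P_{a,x})\subseteq Y$ for all $a\in A$ and $x\in Y$. The set $X'$ of *relevant* fluents is the least closed set. The *full partition* of the reduced model is

$$F=P_R*\prod_{a\in A,\;x\in X'}P_{a,x}.$$

The set $X'$ is obtained by starting from $V(P_R)$ and repeatedly adding $V(P_{a,x})$ for the fluents $x$ found so far. It is thus the fluent set of Guo and Leong's reduced model $M'=reduce(M)$, and $F$ is their $P_F^{M'}$.

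**Theorem 1** (Guo and Leong 2010, Theorem 1) *For every FMDP and every order of steps in Algorithm 1, $P_S=F$.*

We need one fact about partitions.

**Lemma 1** *$V(p*q)=V(p)\cup V(q)$. In particular, $p\le q$ implies $V(p)\subseteq V(q)$.*

**Proof** The value $bl(s,p*q)$ and the pair $(bl(s,p),bl(s,q))$ determine each other. So flipping $x$ changes the former exactly when it changes an entry of the latter. For the second claim, use $q=p*q$. ∎

**Proof of Theorem 1** Since $X'$ is closed, Lemma 1 gives $V(F)\subseteq X'$.

*$P_S\le F$.* The initial partition satisfies $P_R\le F$. If the current partition satisfies $p\le F$, then $V(p)\subseteq V(F)\subseteq X'$. The next step therefore cuts only along factors of $F$, which preserves $p\le F$.

*$P_S\ge F$.* The output refines $P_R$. Since no step remains, it also refines $P_{a,x}$ for all $a\in A$ and $x\in V(P_S)$. By Lemma 1, $V(P_S)$ is closed, so it contains $X'$. Hence $P_S$ refines every factor of $F$. ∎

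We now take the parameters into account.

**Definition** For each action $a$, let $S_a=\prod_{x\in X'}P_{a,x}$. Let $P_a$ be the partition in which $s$ and $t$ share a block exactly when $T_a(s,b)=T_a(t,b)$ for all $b\in P_C$.

**Theorem 2** (Guo and Leong 2010, Theorem 3) *For every FMDP, $P_C$ is the coarsest stable partition, and*

$$P_C=[P_R]*\prod_{a\in A}P_a,\qquad\text{with }P_a\le S_a\text{ for every }a.$$

**Proof** *Minimality.* The output $P_C$ is stable. Let $q$ be any stable partition, so that $[P_R]\le q$. If the current partition satisfies $p\le q$, then $b_2$ is a union of blocks of $q$. Each $T_a(\cdot,b_2)$ is then constant on the blocks of $q$, so the next step preserves $p\le q$. Hence $P_C\le q$.

*The product.* Let $G=[P_R]*\prod_aP_a$. Stability of $P_C$ says that $G\le P_C$, so the blocks of $G$ are unions of blocks of $P_C$. Two states in one block of $G$ have the same reward. Under each action they also have the same probability of entering each block of $P_C$, and hence each block of $G$. Thus $G$ is stable, and minimality gives $G=P_C$.

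*The factors.* Membership in a block $b$ depends only on the fluents in $V(b)$. By independence, $bl(s,S_a)$ determines the joint distribution of the next values of the fluents in $X'$. Therefore

$$V(b)\subseteq X'\ \Longrightarrow\ T_a(\cdot,b)\text{ is constant on each block of }S_a.\tag{1}$$

Since $V(F)\subseteq X'$ and $F=P_R*\prod_aS_a$, (1) shows that $F$ is stable. So $P_C\le F$, and Lemma 1 gives $V(P_C)\subseteq X'$. Applying (1) to the blocks of $P_C$ yields $P_a\le S_a$. ∎

The first two paragraphs are the standard argument that bisimilarity is the coarsest fixed point of refinement (see Givan, Dean and Greig 2003). The simplification lies in choosing the factors $P_a$ so that this argument applies. The original proof instead assembles them from pairs of states, using a lemma whose proof is omitted.

## 5 The Role of the Numerical Parameters

Structural splitting is meant to be valid whatever the parameters are. The next result confirms that the structural test expresses exactly this requirement.

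**Proposition 1** *Suppose $Q=\{0,1\}^X$, and let $b_1$ lie within a block of $P_R$. Then $b_1$ is structurally stable with respect to $b_2$ if and only if it is stable with respect to $b_2$ for every choice of parameters. Outside a set of transition parameters of Lebesgue measure zero, the structural and numerical tests agree on all such pairs.*

**Proof** The value $T_a(s,b_2)$ is determined by the blocks $bl(s,P_{a,x})$ with $x\in V(b_2)$. So structural stability implies stability for all parameters.

Conversely, suppose that $P_{a,x}$ separates $s,t\in b_1$, where $x\in V(b_2)$. Choose $u\in b_2$ with $u^x\notin b_2$. Let $a$ set every fluent $y\ne x$ to $u(y)$. Let it set $x$ to $u(x)$ on $bl(s,P_{a,x})$, and to the opposite value elsewhere. Then $a$ sends $s$ to $u$ and $t$ to $u^x$, so $T_a(s,b_2)-T_a(t,b_2)=1$.

This difference is therefore a nonzero polynomial in the transition parameters, and it vanishes only on a set of measure zero. There are finitely many pairs $b_1,b_2$, which proves the last claim. ∎

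Thus, when every assignment is a state, Theorem 1 also holds for almost all parameters if Algorithm 1 uses the numerical test. It cannot hold for all parameters under that reading. Take two fluents, with $P_R=\{x=y,\;x\ne y\}$, and one action that keeps $x$ and redraws $y$ with a fair coin. Every state enters each reward block with probability $1/2$, so $P_R$ is already stable. Yet $F$ has four blocks.

Numerical coincidences also affect the original proof of Theorem 2. For inequivalent states of equal reward, lying in blocks $b_1,b_2$ of a suitable $S_a$, that proof uses the factor $\{b_1,b_2,\neg b_1\wedge\neg b_2\}$. Such a factor can separate too much. Take $P_R=\{x,\neg x\}$ with distinct rewards, and one action with

$$P_{a,x}=\{y\wedge z,\;y\wedge\neg z,\;\neg y\}$$

and probabilities $1,0,0$. Let the action redraw $y$ and $z$ with fair coins, so that $P_{a,y}=P_{a,z}=\{\mathit{true}\}$. Then $P_C=\{x,\neg x\}*\{y\wedge z,\;\neg y\vee\neg z\}$ has four blocks. Each of the proposed factors equals $P_{a,x}$, whose product with $[P_R]$ has six blocks. The theorem itself is unaffected, as the proof in Section 4 shows.

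## 6 Discussion and Conclusion

We have proved Guo and Leong's main theorem from one identity and one loop invariant. The statement and its division into two inequalities are theirs. So is the observation that a mentioned fluent is witnessed by two states differing only in that fluent, which they use at each link of their influence path. Here the observation is used once, in Lemma 1, and that lemma serves both inequalities.

The argument has a familiar abstract form. Put $\Phi(Y)=P_R*\prod_{a\in A,\,x\in Y}P_{a,x}$, and let $\mu$ denote the least fixed point. Then $X'=\mu(V\circ\Phi)$ and $P_S=\mu(\Phi\circ V)$. Theorem 1 becomes

$$\mu(\Phi\circ V)=\Phi\big(\mu(V\circ\Phi)\big),$$

an instance of the *rolling rule* of fixed point calculus (see Backhouse 2001). Our proof is a direct verification of this instance and does not invoke the rule.

Two limitations of the original results remain. The factors $P_a$ in Theorem 2 are defined through $P_C$, so they are not closed forms in the input. We also do not treat approximate minimization, or dependence among the next values of the fluents.
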